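# On the Limits of Approximate Leave-One-Out Gradients for ℓ₁ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Beirami, Razaviyayn, Shahrampour and Tarokh proposed tuning regularizers by gradient descent, with approximate leave-one-out fits substituted into the formula for the cross validation gradient. We determine how well this works for the lasso with Gaussian features when the dimension is proportional to the sample size $n$. The approximate cross validation score estimates the risk to within $n^{-1/2+o(1)}$, but the approximate gradient is inconsistent. If the signs of the coefficients are frozen, it is positive whenever the fit is nonzero. If the signs are re-evaluated at each approximate fit, it is biased even for independent features, and its worst-case error is $\Theta(\sqrt\kappa)$ at condition number $\kappa$. Gradient descent can then miss the optimal risk by an arbitrarily large factor. We prove that no reweighting of the sign changes has error below $n^{-1/4-o(1)}$. Explicit weights attain this exponent for covariances with bounded blocks, with no refitting and no bandwidth to choose.

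## 1 Introduction

We consider choosing the penalty $\lambda$ of the lasso from $n$ samples with $p$ features. Leave-one-out cross validation (LOOCV) scores each $\lambda$ using $n$ refits. Its approximate version (ALOOCV) [1] replaces each refit by one Newton step, taken on the support of the full fit.

The second proposal of [1] is to insert these Newton iterates into the exact expression for the LOOCV gradient and descend along the result. The authors report from experiments that the two gradients are close, and they apply the method to an objective containing an $\ell_1$ term. They prove no guarantee for the gradient.

With an $\ell_1$ penalty, the formula involves the signs of the Newton iterate. In high dimensions, about $\sqrt n$ coordinates of each iterate cross zero. These crossings have a negligible effect on the score, but a first-order effect on the gradient. We ask how accurate the gradient can be made by any treatment of them.

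**Contribution:** We give each crossing of coordinate $j$ a weight $a_j$. Weight $0$ gives the derivative of the ALOOCV score, and weight $1$ gives the formula of [1]. Theorem 1 expands the gradient for all weights.

Our first contribution is to show that every constant weight fails. Weight $0$ sends gradient descent to the smallest allowed penalty (Corollary 4). With weight $1$ and independent features, the gradient vanishes only where the risk is already increasing (Theorem 5). With correlated features its error is of exact worst-case order $\sqrt\kappa$, and any positive constant weight can lose an unbounded factor in risk (Theorem 6).

Our second contribution is the optimal rate within this family (Theorem 2). The weights may depend on the design, the signs, the residuals and even the true model. The error is still at least $n^{-1/4-o(1)}$. An explicit choice attains $n^{-1/4+o(1)}$ when the covariance has bounded blocks, which covers both counterexamples.

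The results concern the pure $\ell_1$ penalty with $p<n$. They do not affect the theorem of [1] on smooth problems in fixed dimension, and they do not cover joint tuning of an elastic net.

**Related work:** Fixed-support approximations for the lasso also appear in [2, 3]. Their accuracy for nonsmooth penalties in high dimensions is studied in [4, 5, 6, 7]. Wilson, Kasy and Mackey [8] give an example in which a fixed-support score has error of order $1/n$ instead of $1/n^2$. All of these results concern the value of the score. The errors found here are in its gradient and do not vanish as $n$ grows.

The closest work is that of Deledalle, Vaiter, Fadili and Peyré [9]. They observe that Stein's unbiased risk estimate is discontinuous in an $\ell_1$ penalty, which obstructs gradient descent. Our result for weight $0$ is a quantitative counterpart of that observation. They propose a finite-difference substitute, which uses the noise level and a step size, and prove its consistency for soft thresholding. Mousavi, Maleki and Baraniuk [10] use a smoothed risk estimate within approximate message passing for i.i.d. designs. Gradients of held-out losses are treated in [11, 12]. We know of no earlier analysis of the sign changes in the gradient of [1].

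Our proofs borrow the conditioning on the selected model from [13], second-order Stein identities and derivative formulas from [14, 15], and the device of leaving out a feature from [16]. The examples use the limit law of [17]. Theorem 1(a) is known in closely related forms [6, 17, 18]. We include its short proof because later steps need the rate.

## 2 Problem Setup

Let $y=X\beta+\varepsilon$, where the rows $x_i$ of $X\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma/n)$ and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$. Write $X_j$ for the columns and $G=X^\top X$. Unmarked norms are Euclidean or operator norms.

**Definition 1 (lasso fit/risk).** Let
$$\hat\theta=\arg\min_\theta\ \tfrac12\|y-X\theta\|^2+\lambda\|\theta\|_1,\qquad h=\hat\theta-\beta,\qquad r=y-X\hat\theta .$$
The out-of-sample risk is $R=\frac12(1+h^\top\Sigma h/n)$. Let $S$ be the support of $\hat\theta$, and put
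$$k=|S|,\qquad \zeta=1-k/n,\qquad s=\operatorname{sign}(\hat\theta)\in\{0,\pm1\}^p .$$
For $T\subseteq[p]$, let $M(T)$ be $(G_{TT})^{-1}$ padded with zeros. Set
$$M=M(S),\qquad H=XMX^\top,\qquad w=Ms,\qquad u=Xw .$$

Primes denote derivatives in $\lambda$. The lasso path is piecewise linear, and a fixed $\lambda$ is almost surely not a breakpoint. Between breakpoints, $\hat\theta'=-w$, $r'=u$ and $R'=-h^\top\Sigma w/n$. Also $r^\top u=\lambda\|u\|^2$.

**Definition 2 (ALOOCV [1]).** The approximate leave-one-out fits and their score are
$$\tilde\theta^{(i)}=\hat\theta-\frac{r_i}{1-H_{ii}}Mx_i,\qquad \mathrm{ACV}=\frac1{2n}\sum_i\frac{r_i^2}{(1-H_{ii})^2}.$$

**Definition 3 (weighted approximate gradient).** For weights $a=(a_j)_{j\in S}$, let
$$g[a]=\frac1n\sum_i\frac{r_i\,x_i^\top Ms^{(i)}}{(1-H_{ii})^2},\qquad s^{(i)}_j=s_j\Big(1-2a_j\mathbf 1\{s_j\tilde\theta^{(i)}_j<0\}\Big).$$

The gradient of [1, Section 4] evaluates the derivative of the regularizer at $\tilde\theta^{(i)}$. By the Sherman–Morrison formula it equals $g[1]$. If one takes the fixed-support convention of [1] to fix the signs as well, it equals $g[0]=\mathrm{ACV}'$.

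We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le\Xi V$ for some $\Xi\ge0$ such that, for all $q,\nu>0$, we have $E\,\Xi^q\le n^\nu$ for large $n$. All such bounds are uniform in $\lambda$, in the model and in any indices. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$.

**Definition 4 (admissible weights).** Weights are admissible if they are functions of $(X,s,r)$ and $\|a\|_\infty\prec1$. The functions may depend on $\lambda$, $\beta$ and $\Sigma$.

## 3 Accuracy of the Approximate Gradient

**Assumption 1.** For constants $\gamma\in(0,1)$ and $K,\kappa\ge1$, and a fixed interval $\mathcal I=[\lambda_-,\lambda_+]\subset(0,\infty)$:

(a) $p\le\gamma n$ and $\|\beta\|^2\le Kn$;

(b) $(2/\kappa)I\preceq\Sigma\preceq2I$;

(c) $\lambda\in\mathcal I$.

Define
$$g_{\rm tr}=\frac{\lambda\|u\|^2}{n\zeta^2},\qquad \omega_j=s_jX_j^\top\varepsilon .$$
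Thus $g_{\rm tr}$ is the derivative of the training loss $\|r\|^2/2n$, divided by $\zeta^2$.

**Theorem 1.** Under Assumption 1:

(a) $\mathrm{ACV}-R\prec n^{-1/2}$.

(b) $g[0]=\big(1+O_\prec(n^{-1/2})\big)\,g_{\rm tr}$.

(c) For all admissible weights,
$$g[a]=g_{\rm tr}-\frac{2R}{n\zeta}\sum_{j\in S}a_jM_{jj}\,\omega_j+O_\prec(n^{-1/4}).$$

(d) For unit weights,
$$g[1]=g_{\rm tr}-\frac{s^\top(\Sigma^{-1}X^\top r+\zeta h)}{n\zeta^3}+O_\prec(n^{-1/6}).$$

Proofs not given in the text are in the appendix. Our upper bound on the best achievable error needs one more condition. The lower bound does not.

**Assumption 2.** $\Sigma$ is block diagonal with blocks of size at most $K$.

**Theorem 2.** Let Assumption 1 hold.

(a) For all admissible weights, all $\nu>0$ and large $n$,
$$\|g[a]-R'\|_{L^2}\ \ge\ n^{-1/4-\nu}\,\|g[0]-R'\|_{L^2}-n^{-1/2+\nu}.$$
If $E[k(\lambda_-)-k(\lambda_+)]\ge cn$ for a constant $c>0$, then also
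$$\int_{\mathcal I}\|g[a]-R'\|_{L^2}\,d\lambda\ \ge\ n^{-1/4-\nu}.$$

(b) If Assumption 2 also holds, the weights $a_j^\star=s_jw_j/M_{jj}$ are admissible, and
$$g[a^\star]-R'\prec n^{-1/4}.$$

The condition in (a) says that the support shrinks by order $n$ across the search interval. It holds, for example, when $\Sigma=I$, $p=\gamma n$, $\lambda_-$ is small and $\lambda_+$ is large; see (13) below. The lower bound applies to Definition 3 with admissible weights. It is not a minimax bound over all estimators.

The weights $a^\star$ cost $O(k^2)$ operations once $M$ is available. They have a simple interpretation, which the proof does not use. Reversing $s_j$ changes $w$ by $-2s_jMe_j$. An exact refit would instead delete coordinate $j$, changing $w$ by $-(w_j/M_{jj})Me_j$. The weight $a_j^\star$ counts this deletion twice. The second copy stands in for features that would enter the support, which a fixed-support step cannot see.

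Finally, the exact LOOCV gradient is consistent. The constant-order errors below therefore come from the approximation.

**Lemma 3.** Let $\mathrm{CV}=\frac1{2n}\sum_i(y_i-x_i^\top\hat\theta_{-i})^2$, where $\hat\theta_{-i}$ is the fit without sample $i$. Under Assumptions 1 and 2, $\|\mathrm{CV}'-R'\|_{L^2}\le n^{-1/6+o(1)}$.

## 4 Tuning the Regularization Parameter

We run the descent method of [1] on $\mathcal I$ in finite precision. Let $\Lambda\subset\mathcal I$ be a uniform grid containing both endpoints, with spacing between $n^{-D}$ and $n^{-2}$ for some fixed $D$. By a union bound, statements that hold w.o.p. at each $\lambda$ hold simultaneously on $\Lambda$. They therefore hold along the data-dependent iterates.

**Algorithm 1 (approximate gradient descent with weights $a$).**

1. Choose $\lambda^0\in\Lambda$ and a constant step size $\mu>0$.
2. For $t=0,1,\dots$, let $\lambda^{t+1}$ be the point of $\Lambda$ nearest to $\lambda^t-\mu\,g[a](\lambda^t)$.

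**Corollary 4.** Under Assumption 1, the following hold w.o.p.

(a) With any constant weight $a\le0$, from any starting point with a nonzero fit, Algorithm 1 reaches $\lambda_-$ and stays there.

(b) Under Assumption 2, for each $\nu>0$, $g[a^\star]$ has the sign of $R'$ at every grid point where $|R'|>n^{-1/4+\nu}$. Every interior fixed point of the algorithm with these weights has $|R'|\le n^{-1/4+\nu}$.

*Proof.* By (3) in the appendix, $g[a]\ge g[0]$ for $a\le0$. Since $k=\|X_S^\top u\|^2\le\|X\|^2\|u\|^2$, Theorem 1(b) gives $g[0]\ge ck/n$. If $k\ge1$, the step therefore exceeds the grid spacing. The fit is nonzero exactly when $\lambda<\|X^\top y\|_\infty$, so it stays nonzero as $\lambda$ decreases. This proves (a). Part (b) follows from Theorem 2(b), because $|g[a^\star]|\le n^{-2}/\mu$ at an interior fixed point. ∎

Part (a) holds for every signal allowed by Assumption 1, including pure noise.

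## 5 Examples

We now turn to $g[1]$, the formula as written in [1].

**Independent features:** Let $\Sigma=I$ and $p=\gamma n$. Draw $\Theta$ uniformly from the entries of $\beta$, and let $Z\sim\mathcal N(0,1)$ be independent. Write $\operatorname{soft}(x;\alpha)=\operatorname{sign}(x)(|x|-\alpha)_+$ and $P(\tau,\alpha)=\Pr(|\Theta+\tau Z|>\alpha)$.

We use the following result [17, Proposition 3.1 and Theorem 3.1]. The equations
$$\tau^2=1+\gamma E\big(\operatorname{soft}(\Theta+\tau Z;\alpha)-\Theta\big)^2,\qquad \lambda=\alpha\zeta_*,\qquad \zeta_*=1-\gamma P(\tau,\alpha)$$
have a unique positive solution. Let $\mathcal W$ be the 2-Wasserstein distance between the empirical law of the pairs $(\hat\theta_j,\beta_j)$ and the law of $(\operatorname{soft}(\Theta+\tau Z;\alpha),\Theta)$. For $0<x\le\frac12$,
$$\Pr\Big(\sup_{\lambda\in\mathcal I}\mathcal W^2\ge x\Big)\le Cx^{-2}\exp\big(-cnx^3/\log^2x\big),\tag{1}$$
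where $c,C$ depend only on $\gamma,K,\mathcal I$.

With $\phi_\tau$ the $\mathcal N(0,\tau^2)$ density, put
$$f_0=E[\phi_\tau(\alpha-\Theta)+\phi_\tau(\alpha+\Theta)],\qquad f_1=E\big[\Theta\big(\phi_\tau(\alpha-\Theta)-\phi_\tau(\alpha+\Theta)\big)\big]\ge0 .$$

**Theorem 5.** Under Assumption 1 with $\Sigma=I$ and $p=\gamma n$,
$$g[1]=c_1R'-c_2+O_\prec(n^{-1/18}),$$
where
$$c_1=\frac{\zeta_*+\gamma f_1}{\zeta_*+\gamma\alpha f_0},\qquad c_2=\frac{\gamma^2\tau^2\alpha f_0^2}{\zeta_*^2(\zeta_*+\gamma\alpha f_0)} .$$
Both coefficients lie in a compact subinterval of $(0,\infty)$ that depends only on $\gamma,K,\mathcal I$.

Hence $g[1]$ is negative and bounded away from zero wherever the risk is flat or decreasing. At every interior fixed point of Algorithm 1, the slope of the risk is at least a positive constant.

**Paired features:** Let $p=n/4$, and let $A,B\in\mathbb R^{n\times p/2}$ have independent $\mathcal N(0,1/n)$ entries. The columns of $X$ are
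$$A_j+\kappa^{-1/2}B_j\quad\text{and}\quad A_j-\kappa^{-1/2}B_j,\qquad j\in[p/2].$$
Every entry of $\beta$ equals a constant $b\ge1$. The eigenvalues of $\Sigma$ are $2$ and $2/\kappa$, and both assumptions hold.

**Theorem 6.** The following hold w.o.p., with constants $c,C>0$ independent of $\kappa$.

(a) In every model satisfying Assumption 1, $|R'|+|g[0]|\le C$ and $|g[1]|\le C\sqrt\kappa$.

(b) For paired features, $g[1]\le-c\sqrt\kappa$ on all of $\Lambda$ once $\kappa\ge\kappa_0(b,\mathcal I)$.

(c) For paired features with $\lambda_-\le1/(2b)$ and $\lambda_+\ge4b$, we have $R(\lambda_-)\le2$ and $R(\lambda_+)\ge b^2/8$.

A constant weight gives $g[a]=(1-a)g[0]+a\,g[1]$. So for any fixed $a>0$ and large enough $\kappa$, Algorithm 1 ends at $\lambda_+$ from every starting point. Its risk is then at least $b^2/16$ times the optimum, and $b$ is arbitrary. On the same data, minimizing $\mathrm{ACV}$ over the grid is optimal to within $n^{-1/2+o(1)}$, by Theorem 1(a).

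## Appendix

**Basic bounds.** The relation $\prec$ is preserved by products, by sums and maxima of polynomially many terms, and by integration over $\lambda$. All variables to which we apply it have polynomially bounded moments. For a deterministic $b_n\ge n^{-C}$, it therefore suffices to show $|U|\le n^\nu b_n$ w.o.p. for every $\nu>0$.

Standard bounds on the extreme singular values of Gaussian matrices, together with $\|r\|\le\|y\|$, give
$$\|X\|,\ \|G^{-1}\|,\ \|X^\top\varepsilon\|_\infty\prec1,\qquad \|\varepsilon\|,\ \|r\|,\ \|\hat\theta\|,\ \|h\|,\ \|w\|,\ \|u\|\prec\sqrt n .$$
We also have $\zeta\ge1-\gamma$, $M_{jj}^{\pm1}\prec1$ for $j\in S$, and
$$(1-H_{ii})^{-1}\le1+\|x_i\|^2\|(G-x_ix_i^\top)^{-1}\|\prec1 .$$

Let $q_j=XMe_j$, with entries $q_{ij}$. Then $\|q_j\|^2=M_{jj}$ and $q_j^\top r=\lambda w_j$.

Multiply $[X,y]$ on the left by an independent Haar orthogonal matrix. This preserves the law of the data and leaves $\hat\theta$, $M$ and $w$ unchanged. It rotates $r$, $u$, the $q_j$ and the range of $H$ uniformly. In particular, $H_{ii}$ is conditionally $\mathrm{Beta}(k/2,(n-k)/2)$. Hence
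$$H_{ii}-k/n\prec\sqrt k/n,\qquad r_i,\ u_i\prec1,\qquad q_{ij}\prec n^{-1/2}.\tag{2}$$

For $j\in S$, put $t_j=|\hat\theta_j|$ and $d_{ij}=s_jq_{ij}r_i/(1-H_{ii})\prec n^{-1/2}$. Coordinate $j$ of $\tilde\theta^{(i)}$ changes sign exactly when $d_{ij}>t_j$. Therefore
$$g[a]=g[0]-\frac1n\sum_{j\in S}a_j\psi_j(t_j),\qquad \psi_j(t)=2\sum_i\frac{d_{ij}\mathbf 1\{d_{ij}>t\}}{1-H_{ii}}\ge0\quad(t\ge0).\tag{3}$$

The next lemma controls such sums, although $\psi_j$ is discontinuous and supported on an interval of length about $n^{-1/2}$. Let $\mathcal F=\sigma(X,s,r)$. The functions $\psi_j$ are $\mathcal F$-measurable.

**Lemma 7.** Let $\varphi_j:[0,\infty)\to\mathbb R$, $j\in S$, be bounded $\mathcal F$-measurable functions, each of constant sign. Put
$$\Phi_j(t)=\int_0^t\varphi_j,\qquad N=\sum_j\varphi_j(t_j),\qquad Y=\sum_j\Phi_j(t_j)\,\omega_j .$$

(a) Suppose $\max_j\sup|\varphi_j|\prec L$ with $1\le L\le\sqrt n$, and $\sum_j\Phi_j(t_j)^2\prec n$. Then $N\prec n$ and $N-Y\prec\sqrt{nL}$.

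(b) If the $\Phi_j$ are bounded, then $E[N-Y\mid\mathcal F]=0$ and
$$E[(N-Y)^2\mid\mathcal F]\ge E\Big[\sum_j\varphi_j(t_j)^2\,\Big|\,\mathcal F\Big].$$

*Proof.* Fix $X$ and a sign pattern $s$. By the optimality conditions, this pattern occurs exactly when
$$s_j(MX^\top y-\lambda w)_j>0\quad(j\in S),\qquad |X_l^\top((I-H)y+\lambda u)|\le\lambda\quad(l\notin S).$$
In that case $r=(I-H)y+\lambda u$. The two sets of conditions involve the independent vectors $Hy$ and $(I-H)y$, respectively. So, given $\mathcal F$, the vector $t$ has density proportional to $e^{-V}$ on $(0,\infty)^S$, where
$$V(t)=\tfrac12\Big\|r-X\beta+\sum_js_jt_jX_j\Big\|^2=\tfrac12\|\varepsilon\|^2,\qquad\partial_jV=\omega_j.\tag{4}$$

If $|\eta|\max_j\sup|\varphi_j|\le\frac12$, the map $t_j\mapsto t_j+\eta\Phi_j(t_j)$ is a bi-Lipschitz bijection of the orthant. Put $Q=\|\sum_js_j\Phi_j(t_j)X_j\|^2$. A change of variables gives
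$$E\Big[e^{-\eta Y-\eta^2Q/2}\prod_j\big(1+\eta\varphi_j(t_j)\big)\,\Big|\,\mathcal F\Big]=1.\tag{5}$$
The first two derivatives of the integrand at $\eta=0$ are $N-Y$ and $(N-Y)^2-Q-\sum_j\varphi_j(t_j)^2$. This proves (b).

For (a), split the indices by sign and assume $\varphi_j\ge0$. Fix a small $\nu>0$, and work on the $\mathcal F$-measurable event $\max_j\sup\varphi_j\le n^\nu L$. Take $\eta=\pm(nL)^{-1/2}$ in (5). We have $Q\prec n$, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Markov's inequality therefore gives, w.o.p.,
$$|N-Y|\le n^\nu\sqrt{L/n}\;N+2n^\nu\sqrt{nL}.$$
Here $\sqrt{L/n}\le n^{-1/4}$, and $Y\prec n$ by Cauchy–Schwarz. Hence $N\prec n$, and the bound on $N-Y$ follows. ∎

The choices $\varphi_j=\delta^{-1}\mathbf 1_{[0,\delta]}$ and $\varphi_j=1$ give, respectively,
$$\#\{j\in S:t_j\le\delta\}\prec n\delta\quad(\delta\ge n^{-1/2}),\qquad \varepsilon^\top X\hat\theta=k+O_\prec(\sqrt n).\tag{6}$$

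**Lemma 8.** Let $\chi:\mathbb R^p\to\mathbb R^p$ be deterministic and $L$-Lipschitz, with $L\ge1$. Suppose it is almost surely differentiable at $\hat\theta$, with Jacobian $\dot\chi$, and that $\|\chi(\hat\theta)\|\prec\sqrt n$. Then
$$\varepsilon^\top X\chi(\hat\theta)=\frac{\varepsilon^\top r}{n}\operatorname{tr}(\Sigma\dot\chi M)+O_\prec(L\sqrt n),$$
$$r^\top X\chi(\hat\theta)=\frac{\|r\|^2}{n}\operatorname{tr}(\Sigma\dot\chi M)-\zeta\,h^\top\Sigma\chi(\hat\theta)+O_\prec(L\sqrt n).$$

*Proof.* We use Meyer's inequality [19, Section 1.5]. For a standard Gaussian vector $Z$, a vector field $U$ in the Gaussian Sobolev space $W^{1,q}$, and $1<q<\infty$,
$$\|\langle Z,U\rangle-\operatorname{div}U\|_{L^q}\le C_q\big\|\,\|U\|+\|\nabla U\|_F\big\|_{L^q},$$
with $C_q$ independent of the dimension.

Condition on $\varepsilon$. The fit is locally Lipschitz in $X$ on the full-rank matrices, whose complement has codimension at least two. Differentiating $X_S^\top r=\lambda s_S$ gives, almost everywhere,
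$$d\hat\theta=M(dX^\top r-X^\top dX\,h),\qquad dr=-(I-H)\,dX\,h-XM\,dX^\top r .$$
Write $X=Z\Sigma^{1/2}/\sqrt n$. The Jacobians of $\hat\theta$ and $r$ with respect to $Z$ have norm $O_\prec(1)$ and rank at most $n$.

For $v\in\{\varepsilon,r\}$, take $U=v\,\chi(\hat\theta)^\top\Sigma^{1/2}/\sqrt n$, viewed as a vector in $\mathbb R^{np}$. Then $\langle Z,U\rangle=v^\top X\chi(\hat\theta)$ and $\|U\|+\|\nabla U\|_F\prec L\sqrt n$. The derivative formulas give
$$n\operatorname{div}U=v^\top r\,\operatorname{tr}(\Sigma\dot\chi M)-h^\top\Sigma\dot\chi MX^\top v-\mathbf 1_{\{v=r\}}\big[(n-k)h^\top\Sigma\chi+r^\top XM\Sigma\chi\big].$$
The second and last terms are $O_\prec(Ln)$, which proves both claims. ∎

**Proof of Theorem 1.** (a) Put $\rho=\|r\|^2/n$ and $\bar\zeta=\varepsilon^\top r/n$. Both $\varepsilon^\top X\beta$ and $\|\varepsilon\|^2-n$ are $O_\prec(\sqrt n)$. So (6) gives $\varepsilon^\top Xh=k+O_\prec(\sqrt n)$, and hence the first estimate in
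$$\bar\zeta=\zeta+O_\prec(n^{-1/2}),\qquad \rho=2R\zeta^2+O_\prec(n^{-1/2}).\tag{7}$$

Apply Lemma 8 with $\chi(\theta)=\theta-\beta$. Its first identity gives $\operatorname{tr}(\Sigma M)=k/\zeta+O_\prec(\sqrt n)$. Since $Xh=\varepsilon-r$, its second identity becomes
$$\zeta-\rho=\rho(1-\zeta)/\zeta-\zeta(2R-1)+O_\prec(n^{-1/2}).$$
This is the second estimate in (7). By (2), $\mathrm{ACV}=\rho/(2\zeta^2)+O_\prec(n^{-1/2})$, which proves (a).

(b) We have $g[0]=n^{-1}\sum_ir_iu_i(1-H_{ii})^{-2}$. By (2) and $\sqrt k\le\|X\|\|u\|$,
$$g[0]-g_{\rm tr}\prec n^{-2}\sqrt k\,\|r\|\|u\|\prec n^{-3/2}\|u\|^2 .$$

(c) Let $\Psi_j(t)=\int_0^t\psi_j$ and $m_j=\Psi_j(\infty)$. By (2), $\sup\psi_j\prec\sqrt n$ and
$$m_j=2\sum_i\frac{(d_{ij})_+^2}{1-H_{ii}}=\frac2{\zeta^3}\sum_i(s_jq_{ij}r_i)_+^2+O_\prec(n^{-1/2})\prec1 .$$
If $t_j\ge\max_i|d_{ij}|$, then $\psi_j(t_j)=0$ and $\Psi_j(t_j)=m_j$. By (6), only $O_\prec(\sqrt n)$ indices are exceptions. Thus, for $\varphi_j=a_j\psi_j$,
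$$\#\{j:\varphi_j(t_j)\ne0\}\prec\sqrt n,\qquad Y=\sum_ja_jm_j\omega_j+O_\prec(\sqrt n).\tag{8}$$
Lemma 7(a) gives $N-Y\prec n^{3/4}$.

It remains to evaluate $m_j$. The vector $r^{(j)}=r-(\lambda w_j/M_{jj})q_j$ is orthogonal to $q_j$. Replacing $r$ by $r^{(j)}$ changes both $\rho$ and $\sum_i(s_jq_{ij}r_i)_+^2$ by $O_\prec(|w_j|n^{-1/2})$.

After the Haar rotation, the directions of $s_jq_j$ and $r^{(j)}$ form a uniform orthonormal pair. Represent it by Gram–Schmidt applied to independent standard Gaussian vectors $Z,\tilde Z$. Its entries, multiplied by $\sqrt n$, are then $Z_i+O_\prec(n^{-1/2})$ and $\tilde Z_i+O_\prec(n^{-1/2})$. Since $n^{-1}\sum_i(Z_i\tilde Z_i)_+^2=\frac12+O_\prec(n^{-1/2})$, we obtain
$$m_j=\rho M_{jj}/\zeta^3+O_\prec\big((1+|w_j|)n^{-1/2}\big).$$
As $\|w\|_1\prec n$, these errors contribute $O_\prec(\sqrt n)$ to (8). Now (3) and (7) give (c).

(d) Let $\delta=n^{-1/3}$, and let $\sigma_\delta(\theta)$ be $\theta/\delta$ clipped coordinatewise to $[-1,1]$. By (6), $\|\sigma_\delta(\hat\theta)-s\|\prec n^{1/3}$. Lemma 8 with $\chi=\Sigma^{-1}\sigma_\delta$ yields
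$$s^\top(\Sigma^{-1}X^\top r+\zeta h)=\rho\sum_{j\in S}\frac{M_{jj}}\delta\mathbf 1\{t_j\le\delta\}+O_\prec(n^{5/6}).$$
By Lemma 7(a) and (6), the sum equals $\sum_jM_{jj}\omega_j+O_\prec(n^{2/3})$. Substitute this into (c) and use (7). ∎

To compare these expansions with $R'$, we need to differentiate (7). The next two lemmas justify doing so.

**Lemma 9.** Under Assumptions 1 and 2, $\|Mv\|_\infty\prec1$ for each $v\in\{\Sigma h,\ X^\top r,\ X^\top\varepsilon\}$. In particular, $\|w\|_\infty\prec1$.

*Proof.* Fix a block $J$. For $\xi\in\mathbb R^J$, minimize the lasso objective subject to $\theta_J=\beta_J+\xi$. Denote the error, the residual and the support outside $J$ by $h(\xi)$, $r(\xi)$ and $T(\xi)$. These depend on the data only through $X_{-J}$ and $\varepsilon_\xi=\varepsilon-X_J\xi$. By strong convexity, $h(\xi)$ and $r(\xi)$ are Lipschitz in $\xi$ with constant $O_\prec(1)$. The choice $\xi=h_J$ recovers the lasso.

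*Step 1: the entries of $v$.* The residual $r(0)$ is independent of $X_J$, so $\|X_J^\top r(0)\|\prec1$. The full objective thus has a subgradient of norm $O_\prec(1)$ at $\beta+h(0)$. Strong convexity gives $\|h_J\|\prec1$. Hence $\|v\|_\infty\prec1$ for all three choices.

*Step 2: a fixed $\xi$.* Let $v(\xi)$ be $\Sigma h(\xi)$, $X^\top r(\xi)$ or $X^\top\varepsilon_\xi$, respectively, and put $U(\xi)=XM(T(\xi))v(\xi)$. Since $\Sigma$ is block diagonal, $U(\xi)$ is a function of $(X_{-J},\varepsilon_\xi)$. For $\|\xi\|\le\sqrt n$, its norm is $O_\prec(\sqrt n)$.

For $j\in J$, Gaussian regression gives $X_j=c_j\varepsilon_\xi+\tilde X_j$ with $|c_j|\le2\|\xi\|/n$. Here $\tilde X_j$ is independent of $(X_{-J},\varepsilon_\xi)$ and has i.i.d. centered Gaussian entries of variance at most $2/n$. Thus
$$X_j^\top U(\xi)\prec1+\|\xi\|.\tag{9}$$

*Step 3: a margin for the support.* Let $\pi=\hat\theta+X^\top r$, so that $S=\{l:|\pi_l|>\lambda\}$. Fix $X$ and all coordinates of $X^\top y$ except the $l$-th. The remaining coordinate is Gaussian with variance at least $1/\|G^{-1}\|$. As a function of it, $\pi_l$ is continuous and piecewise linear. Its slope is $1$ when $l\notin S$, and $M_{ll}\ge1/\|G\|$ when $l\in S$. So $\pi_l$ has conditional density $O_\prec(1)$. Consequently,
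$$\min_l\big||\pi_l|-\lambda\big|\ge n^{-D}$$
except with probability $O(n^{2-D})$.

*Step 4: the random point $h_J$.* Apply (9) on an $n^{-2D}$-net of the ball of radius $n^\nu$ in $\mathbb R^J$. The net has polynomial size because $|J|\le K$. Let $\xi$ be the net point nearest to $h_J$. By Steps 1 and 3, $T(\xi)=T:=S\setminus J$ except with probability $O(n^{2-D})$. Also $\|v(\xi)-v\|\prec1$. As $D$ and $\nu$ are arbitrary, we conclude that $\|X_J^\top XM(T)v\|\prec1$.

With $J_0=J\cap S$, block inversion gives
$$(Mv)_{J_0}=M_{J_0J_0}\big(v_{J_0}-X_{J_0}^\top XM(T)v\big).$$
This proves the bound on $Mv$. Finally, $w=MX^\top r/\lambda$. ∎

**Lemma 10.** Let Assumptions 1 and 2 hold. Let $F$ be a $C^2$ function whose first two derivatives have polynomial growth, uniformly in $n$. Suppose $F(\lambda,R,\rho,\bar\zeta)\prec\delta^2$ on a neighborhood of $\mathcal I$, where $n^{-1/2}\le\delta=o(1)$. Then
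$$\frac d{d\lambda}F(\lambda,R,\rho,\bar\zeta)\prec\delta .$$

*Proof.* Up to constant factors, $R'$, $\rho'$ and $\bar\zeta'$ equal $v^\top w/n$ for the three vectors $v$ of Lemma 9.

Compare $\lambda$ with a fixed $\lambda_1\in[\lambda,\lambda+\delta]$. Integrating $\|w\|_\infty\prec1$ gives $\|\hat\theta(\lambda_1)-\hat\theta(\lambda)\|_\infty\prec\delta$. Let $T$ be the set of coordinates where both fits are nonzero with the same sign, and put $E=S\setminus T$. By (6), $|E|\prec n\delta$. Block inversion gives
$$M-M(T)=M_{\cdot E}(M_{EE})^{-1}M_{E\cdot},\qquad\|(M_{EE})^{-1}\|\le\|G\|.\tag{10}$$
So, by Lemma 9,
$$|v^\top w-v^\top M(T)s|\le\|G\|\,\|(Mv)_E\|\,\|w_E\|\prec n\delta .$$

The same bound holds at $\lambda_1$, with the same vector $M(T)s$. Moreover, $\|v(\lambda_1)-v(\lambda)\|\prec\delta\sqrt n$. Hence $R',\rho',\bar\zeta'$, and therefore $dF/d\lambda$, change by $O_\prec(\delta)$ between $\lambda$ and $\lambda_1$. Averaging over $\lambda_1$ shows that $dF/d\lambda$ is within $O_\prec(\delta)$ of the difference quotient over $[\lambda,\lambda+\delta]$. That quotient is $O_\prec(\delta)$ by hypothesis. ∎

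**Proof of Theorem 2.** (a) Take $\varphi_j=a_j\psi_j$ in Lemma 7, and put $N_0=n(g[0]-R')$. By (3), $n(g[a]-R')=N_0-N$.

Given $\mathcal F$, both $N_0$ and $\sum_ja_jm_j\omega_j$ are affine in $t$, with gradients of norm $O_\prec(\sqrt n)$. By (4), $t$ is a Gaussian vector restricted to a convex set. Such a restriction does not increase the covariance [20], so $\operatorname{Cov}(t\mid\mathcal F)\preceq\|G^{-1}\|I$. Together with (8), this shows that $N_0$ and $Y$ are each within $n^{1/2+\nu}$ in $L^2$ of their conditional means.

Subtracting the conditional mean is a contraction in $L^2$. Lemma 7(b) therefore gives
$$\|N_0-N\|_{L^2}\ge\|N-Y\|_{L^2}-2n^{1/2+\nu}\ge\Big(E\sum_j\varphi_j(t_j)^2\Big)^{1/2}-2n^{1/2+\nu}.$$
By (8) and Cauchy–Schwarz, $N^2\le n^{1/2+2\nu}\sum_j\varphi_j(t_j)^2$ w.o.p. Hence
$$\|N_0-N\|_{L^2}\ge n^{-1/4-\nu}\big(\|N_0\|_{L^2}-\|N_0-N\|_{L^2}\big)-3n^{1/2+\nu}.$$
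Rearranging and adjusting $\nu$ proves the first claim.

For the second claim, note that $1/\rho\prec1$, since $\|r\|^2$ is at least the least-squares residual sum of squares. We have $\rho'=2\zeta^2g_{\rm tr}$. So (7) and Theorem 1(b) give $(\log\rho)'=g[0]/R+O_\prec(n^{-1/2})$. Integrating, and using (7) at the endpoints,
$$\int_{\mathcal I}\frac{g[0]-R'}R\,d\lambda=2\log\frac{\zeta(\lambda_+)}{\zeta(\lambda_-)}+O_\prec(n^{-1/2}).$$
Since $R\ge\frac12$ and $\zeta\le1$, it follows that
$$\int_{\mathcal I}E|g[0]-R'|\,d\lambda\ge E|\zeta(\lambda_+)-\zeta(\lambda_-)|-o(1)\ge c-o(1).$$
Now integrate the first claim, with a smaller $\nu$.

(b) Admissibility follows from Lemma 9. Put
$$W=\bar\zeta'=\frac{\varepsilon^\top u}n=\frac1n\sum_js_jw_j\omega_j .$$
By (7), Lemma 10 applies to $F=2R\bar\zeta^2-\rho$ with $\delta=n^{-1/4}$. It gives
$$R'=g_{\rm tr}-\frac{2R}\zeta W+O_\prec(n^{-1/4}).\tag{11}$$
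This is the expansion in Theorem 1(c) with $a=a^\star$. ∎

**Proof of Lemma 3.** We use the usual stability argument for cross validation. The earlier bounds also hold with one or two samples removed.

Strong convexity gives $\|\hat\theta-\hat\theta_{-i}\|\prec\|x_ir_i\|\prec1$. Let $T$ be the set where these two fits are nonzero with the same sign. By (6) with $\delta=n^{-1/3}$, each support has $O_\prec(n^{2/3})$ elements outside $T$. By (10) and Lemma 9, both $\|w-M(T)s\|$ and $\|w_{-i}-M_{-i}(T)s\|$ are $O_\prec(n^{1/3})$. Also,
$$\|(M_{-i}(T)-M(T))s\|=\|M_{-i}(T)x_i\|\,|x_i^\top M(T)s|\prec|u_i|+n^{1/3}.$$
Therefore
$$\|w-w_{-i}\|\prec n^{1/3}.\tag{12}$$

Now
$$\mathrm{CV}'=\frac1n\sum_i(\varepsilon_i-x_i^\top h_{-i})\,x_i^\top w_{-i}.$$
Given the other samples, the $i$-th term has mean $-h_{-i}^\top\Sigma w_{-i}/n=R'+O_\prec(n^{-1/6})$. Let $\xi_i\prec1$ be this term minus its conditional mean. Let $\xi_i^l$ be the same quantity with sample $l$ also removed.

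The sample $(x_i,\varepsilon_i)$ is independent of both fits, so (12) gives $\xi_i-\xi_i^l\prec n^{-1/6}$. For $i\ne l$, conditional centering gives
$$E\xi_i\xi_l=E(\xi_i-\xi_i^l)(\xi_l-\xi_l^i)\le n^{-1/3+o(1)}.$$
Summing over $i$ and $l$ proves the claim. ∎

**Proof of Theorem 5.** We first bound the coefficients. Since $\operatorname{soft}(x;\alpha)$ lies between $0$ and $x$, the fixed-point equations give
$$1\le\tau^2\le\frac{1+K}{1-\gamma},\qquad \lambda\le\alpha\le\frac{\lambda}{1-\gamma}.$$
So $f_0$ and $f_1$ are bounded. Since $E\Theta^2\le K/\gamma$, $f_0$ is also bounded away from zero. This proves the claim about $c_1$ and $c_2$.

By (1), $\mathcal W\prec n^{-1/6}$. Under an optimal coupling, the first coordinates have different signs only if they are more than $\delta$ apart, or one of them has modulus in $(0,\delta]$. By (6), the probability of this is $O_\prec(\delta+\mathcal W^2/\delta^2)$. Take $\delta=n^{-1/9}$. Then
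$$2R=\tau^2+O_\prec(n^{-1/6}),\qquad\zeta=\zeta_*+O_\prec(n^{-1/9}).\tag{13}$$
Cauchy–Schwarz and Gaussian integration by parts also give
$$s^\top h/n=\gamma\big(\tau^2f_0-\alpha P(\tau,\alpha)\big)+O_\prec(n^{-1/18}).$$

In the rest of the proof, $\approx$ means equality up to $O_\prec(n^{-1/18})$. Since $s^\top X^\top r=\lambda k$, Theorem 1(d) and (11) give
$$g[1]\approx g_{\rm tr}-\frac{\gamma\tau^2f_0}{\zeta_*^2}\approx R'+\frac{\tau^2W}{\zeta_*}-\frac{\gamma\tau^2f_0}{\zeta_*^2}.\tag{14}$$

To find $W$, let $F=\bar\zeta-1+\gamma P(\sqrt{2R},\lambda/\bar\zeta)$. Modify $F$ smoothly outside $\{R\ge\frac12,\ \bar\zeta\ge\frac{1-\gamma}2\}$ so that its derivatives are bounded. By (7) and (13), $F\prec n^{-1/9}$. Direct differentiation gives $\partial_\alpha P=-f_0$ and $\tau\,\partial_\tau P=\alpha f_0-f_1$. Lemma 10 therefore yields
$$W+\frac{\gamma(\alpha f_0-f_1)}{\tau^2}R'-\gamma f_0\,\frac{1-\alpha W}{\zeta_*}\approx0 .$$
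Solving,
$$W\approx\frac{\gamma f_0-\gamma\zeta_*(\alpha f_0-f_1)R'/\tau^2}{\zeta_*+\gamma\alpha f_0}.$$
Substitution into (14) completes the proof. ∎

**Proof of Theorem 6.** All inequalities below hold w.o.p., and $c,C$ do not depend on $\kappa$. For each fixed $\kappa$, the remainders in Theorem 1 are $o(1)$.

(a) The singular values of $X\Sigma^{-1/2}$ lie in $[c,C]$. We have $\lambda\|u\|=\|Hr\|\le\|r\|\le\|y\|\le C\sqrt n$ and $Xh=\varepsilon-r$. So $\Sigma^{1/2}w$, $\Sigma^{1/2}h$ and $\Sigma^{-1/2}X^\top r$ all have norm at most $C\sqrt n$. This bounds $R'$ and $g_{\rm tr}$, and hence $g[0]$. Since $\|\Sigma^{-1/2}s\|\le\sqrt{\kappa n}$, Theorem 1(d) gives $|g[1]|\le C\sqrt\kappa$.

(b) Let $\eta=\kappa^{-1/2}$, and use superscripts $\pm$ for the members of a pair. Pair $j$ contributes
$$\tfrac12(s_j^++s_j^-)A_j^\top r+\tfrac1{2\eta}(s_j^+-s_j^-)B_j^\top r$$
to $s^\top\Sigma^{-1}X^\top r$. Each active member has signed correlation $\lambda$ with $r$, and both members have absolute correlation at most $\lambda$. There are three cases with an active member.

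- If exactly one member is active, these conditions make both terms nonnegative.
- If both are active with equal signs, then $B_j^\top r=0$ and the first term is $\lambda$.
- If both are active with opposite signs, then $A_j^\top r=0$ and the second term is $|B_j^\top r|/\eta$.

In each case the contribution is at least $|B_j^\top r|/(2\eta)$. Also $s^\top h\ge-\|\beta\|_1\ge-Cn$. By Theorem 1(d), it thus suffices to find $cn$ pairs with an active member and $|B_j^\top r|\ge\frac12$.

We find them by comparison with the lasso fit $\theta^0$ on $(A,y)$, whose residual we call $r^0$. Here $y=2bA\mathbf 1+\varepsilon$ is independent of $B$. By (1), at least $cn$ indices have $|\theta_j^0|\ge1$. Each has $|A_j^\top r^0|=\lambda$, so $c\le\|r^0\|^2/n\le C$.

Given $(A,y)$, the variables $\xi_j=B_j^\top r^0$ are i.i.d. $\mathcal N(0,\|r^0\|^2/n)$. Hence
$$\#\{j:|\theta_j^0|\ge1,\ |\xi_j|\ge1\}\ge cn,\qquad\sum_j\xi_j^4\le Cn.\tag{15}$$

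Put $\vartheta=\hat\theta^++\hat\theta^-$ and $\Delta=\hat\theta^+-\hat\theta^-$, so that $X\hat\theta=A\vartheta+\eta B\Delta$. Both $\|A^\top r\|_\infty$ and $\|A^\top r^0\|_\infty$ are at most $\lambda$. The optimality conditions of the two fits give
$$\|r-r^0\|^2=(r^0-r)^\top(X\hat\theta-A\theta^0)\le\lambda\|\vartheta\|_1-\lambda\|\hat\theta\|_1+\eta\,\xi^\top\Delta\le\eta\,\xi^\top\Delta .$$

We have $\|\Delta\|_1\le\|\hat\theta\|_1\le\|y\|^2/(2\lambda)\le Cn$. The singular values of $[A,B]$ lie in $[\frac13,\frac53]$, so $\|\eta\Delta\|\le C\sqrt n$. Using $|\xi_j|\le\eta^{-1/2}+\eta^{1/2}\xi_j^2$,
$$\|r-r^0\|^2\le\sqrt\eta\,\|\Delta\|_1+\sqrt\eta\,\|\eta\Delta\|\Big(\sum_j\xi_j^4\Big)^{1/2}\le C\sqrt\eta\,n .$$
The same singular value bounds then give
$$\|\vartheta-\theta^0\|^2+\|B^\top r-\xi\|^2\le C\sqrt\eta\,n .$$
So all but $C\sqrt\eta\,n$ of the indices counted in (15) have $\vartheta_j\ne0$ and $|B_j^\top r|\ge\frac12$. For small $\eta$, at least half of them remain. This proves (b).

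(c) Optimality gives $h^\top X^\top r\ge-\lambda\|\beta\|_1$. Let $\Pi$ be the projection onto the column space of $X$. Then, at $\lambda_-$,
$$\|Xh\|^2\le\|\Pi\varepsilon\|^2+2\lambda_-\|\beta\|_1\le(\tfrac12+o(1))n .$$
The least singular value of $X\Sigma^{-1/2}$ is at least $\frac12-o(1)$. So $R(\lambda_-)\le\frac32+o(1)$.

At $\lambda_+$, use $\Sigma\beta=2b\mathbf 1$, $\|\hat\theta\|_1\le\|y\|^2/(2\lambda_+)$ and $\|y\|^2/n=1+b^2/2+o(1)$. These give
$$2R(\lambda_+)\ge1+\frac{b^2}2-\frac{2b\|y\|^2}{n\lambda_+}\ge\frac12\Big(1+\frac{b^2}2\Big)-o(1).$$
Hence $R(\lambda_+)\ge b^2/8$. ∎
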